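# Input Iteration for Monotone One-Dimensional Programs: Convergence Uniform in the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal input of a dynamic program is the least initial state that yields a prescribed value. Ben-Israel and Flåm approximated it by input iteration, for a fixed discount factor $\delta<1$ and strictly increasing rewards. We consider their deterministic programs, with one-dimensional state, bounded rewards, and the same continuity and compactness conditions, but with only weakly monotone data. When output is measured per period, input iteration converges in mean over the output levels, uniformly for $0<\delta\le1$ (Theorem 3.1). Suppose further that states and rewards lie in $[0,1]$, that the initial value function is zero, and that an endowment $c$ is added to each transition. Then the error after $T$ iterations, averaged over $c\in[0,1]$, is at most $(7+3\log T)/T$ for every such program and every $\delta$. This order is best possible. For almost every $c$, the error is $O(\log^2T/T)$ uniformly in $\delta$ (Theorem 4.1).

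**Key Words.** Inverse dynamic programming, input iteration, vanishing discount, long-run average reward, rates of convergence.

## 1. Introduction

A planner who must deliver an output $v$ wants to know the least input $I(v)$ that suffices. In an infinite-horizon program, $I$ is found by successive approximation, and two problems arise.

(C) *Convergence Problem.* Given the discount factor $\delta$, decide whether the approximations tend to $I$.

(U) *Uniformity Problem.* Given an accuracy in per-period units, decide whether one number of iterations serves for all $\delta$, and estimate that number.

The inverse relation between optimal values and optimal inputs was developed by Iwamoto (Ref. 1). Ben-Israel and Flåm (Ref. 2, Theorem 3.2) treated (C) for monotone programs whose state space is an interval unbounded above and whose reward is bounded and strictly increasing in the state. They proved that every cluster point of the input iterates equals $I(v)$. Their proof rests on the contraction property of value iteration. For accuracy $\epsilon$ in the values, that property calls for about $(1-\delta)^{-1}\log(1/\epsilon)$ iterations, so it leaves (U) open.

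For value functions, problems related to (U) have been studied under other hypotheses. Dutta (Ref. 3) treats vanishing discount under a boundedness condition on the values, and Kamihigashi and Roy (Ref. 4) study optimal paths of one-sector growth models for $\delta$ near one. Lehrer and Sorin (Ref. 5) show that discounted values converge uniformly in the state if and only if finite-horizon averages do. Renault (Ref. 6) proves such convergence under precompactness conditions. These last two results do not cover monotone programs, where convergence need not be uniform in the state (Remark 3.1). For finite Markov decision processes, rates of order $1/T$ are known (Refs. 7 and 8). Their constants involve a bias function, which is not bounded in terms of the rewards alone.

Here we solve (U) for the programs of Ref. 2. The iteration is unchanged. Strict monotonicity is dropped, the state space may be any closed subset of the line, and the undiscounted case is included. On a compact interval, we also find the exact worst-case order of the error, averaged over an additive endowment. The constants depend neither on $\delta$ nor on any modulus of continuity, concavity, or controllability. Without averaging or excluding some endowments, no rate holds for all programs (Example 5.2). Averaging over a perturbation is the idea of smoothed analysis (Ref. 9). It is applied in Ref. 10 to finite discounted games with independently perturbed payoffs, whereas we perturb one scalar in the dynamics.

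Section 2 fixes the model. Section 3 constructs the undiscounted value (Proposition 3.1) and proves uniform convergence of input iteration (Theorem 3.1), which contains Theorem 3.2 of Ref. 2. Section 4 gives the rates (Theorem 4.1). Section 5 contains a consumption problem and examples that mark the limits of the results.

## 2. Model

In state $x\in\mathbf X$, a control $u\in U(x)$ earns the reward $r(x,u)$ and leads to the state $f(x,u)$. The next two assumptions hold throughout Sections 2–4.

**Assumption 2.1. Regularity.**

(i) $\mathbf X$ is a nonempty closed subset of $\mathbb R$.

(ii) $U$ is an upper semicontinuous correspondence from $\mathbf X$ into a topological space $\mathbf U$, with nonempty compact values.

(iii) $f:\mathbf X\times\mathbf U\to\mathbf X$ is continuous.

(iv) $r:\mathbf X\times\mathbf U\to[0,1]$ is upper semicontinuous.

Any bounded reward is brought into $[0,1]$ by an affine change of units.

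**Assumption 2.2. Monotonicity.** The set $U(x)$ and the functions $f(x,u)$, $r(x,u)$ are nondecreasing in $x$.

A *plan from* $x$ is a finite or infinite sequence of states $x_t\in\mathbf X$ and controls $u_t$ such that

$$x_0\le x,\qquad u_t\in U(x_t),\qquad x_{t+1}\le f(x_t,u_t). \tag{1}$$

The inequalities do not affect optimal values. By Assumption 2.2, the same controls are feasible from $x$ under the exact dynamics, and earn at least as much at every stage. We write

$$r_t=r(x_t,u_t),\qquad S_n=\sum_{t<n}r_t,\qquad s_T=\sum_{t<T}\delta^t .$$

Fix a bounded, upper semicontinuous, nondecreasing function $V^{(0)}$ on $\mathbf X$, the same for all $\delta$, and let $M=\sup|V^{(0)}|$. *Value iteration* starts from $V^{(0)}$ and sets

$$V_\delta^{(T+1)}(x)=\max_{u\in U(x)}\{r(x,u)+\delta V_\delta^{(T)}(f(x,u))\}. \tag{2}$$

We use the following standard facts (see Ref. 2, Sections 2 and 3). The maxima in (2) are attained, and the iterates are upper semicontinuous and nondecreasing. For $\delta<1$, they converge uniformly to the optimal value $V_\delta(x)=\sup\sum_t\delta^tr_t$, which is a fixed point of (2). The optimal input is

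$$I_\delta(v)=\inf\{x\in\mathbf X:V_\delta(x)\ge v\}.$$

Infima are taken in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$.

For $0<\delta\le1$, *input iteration* starts from $I^{(0)}(v)=\inf\{x:V^{(0)}(x)\ge v\}$ and sets

$$I_\delta^{(T+1)}(v)=\inf\{x\in\mathbf X: f(x,u)\ge I_\delta^{(T)}(\delta^{-1}(v-r(x,u)))\text{ for some }u\in U(x)\}. \tag{3}$$

As observed in Ref. 2,

$$I_\delta^{(T)}(v)=\inf\{x\in\mathbf X:V_\delta^{(T)}(x)\ge v\}. \tag{4}$$

Indeed, suppose (4) holds for $T$. By monotonicity and upper semicontinuity, a state $y$ satisfies $y\ge I_\delta^{(T)}(v')$ exactly when $V_\delta^{(T)}(y)\ge v'$. The condition in (3) then reads $V_\delta^{(T+1)}(x)\ge v$.

To compare discount factors, we measure output per period. For $T\ge1$ and $0\le\delta\le1$, with $0^0=1$, put

$$W_{\delta,T}=\frac{V_\delta^{(T)}}{s_T},\qquad v_{\delta,T}(x)=\sup\frac1{s_T}\sum_{t<T}\delta^tr_t,$$

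the supremum being over plans from $x$. For $\delta<1$, put $v_\delta=(1-\delta)V_\delta$. Since $s_T\ge T\delta^T$ and $0\le v_\delta-(1-\delta^T)v_{\delta,T}\le\delta^T$, we have

$$|W_{\delta,T}-v_{\delta,T}|\le M/T\quad(\delta\le1),\qquad |v_{\delta,T}-v_\delta|\le\delta^T\quad(\delta<1). \tag{5}$$

Moreover, $s_T$ increases with $\delta$, and $1-T^{-1/T}\le(\log T)/T$. Hence, for $T\ge2$,

$$\text{either}\quad\delta^T\le1/T\quad\text{or}\quad s_T\ge(T-1)/\log T. \tag{6}$$

The usual summation by parts transfers bounds on $S_n$ to discounted returns.

**Lemma 2.1.** Let $K\ge0$, and let an infinite plan satisfy $S_n\le nw+K$ for all $n$. Then $s_T^{-1}\sum_{t<T}\delta^tr_t$ is at most $w+K/s_T$, and so is $(1-\delta)\sum_t\delta^tr_t$ if $\delta<1$. If instead $S_n\ge nw-K$ for all $n$, both are at least $w-K/s_T$.

**Proof.** Both returns have the form $\sum_t\theta_tr_t$, with nonincreasing weights of sum one and $\theta_0\le1/s_T$. Put $p_n=\theta_{n-1}-\theta_n\ge0$ for $n\ge1$. Then $\sum\theta_tr_t=\sum p_nS_n$, $\sum np_n=1$, and $\sum p_n=\theta_0$. □

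## 3. Input Optimization

We first identify the value for $\delta=1$. Fix $x\in\mathbf X$. Two kinds of plans matter: those that restore the input, and those that never exceed it.

Let $A_n$ be the supremum of $S_n$ over the $n$-stage plans from $x$ with $x_n\ge x$, with $A_n=-\infty$ if there are none. Let $B_n$ be the supremum of $S_n$ over the $n$-stage plans all of whose states are at most $x$. Define

$$a=\sup_{n\ge1}\frac{A_n}n,\qquad b=\inf_{n\ge1}\frac{B_n}n,\qquad v_1(x)=\max\{a,b\}.$$

Splitting a plan gives $B_{m+n}\le B_m+B_n$. Thus $B_n/n\to b$, by Fekete's lemma on subadditive sequences.

The block decomposition in the next proof is a known device; compare Ref. 6, Lemma 3.4.

**Lemma 3.1.** Some infinite plan from $x$ satisfies $S_n\ge nb$ for all $n$.

**Proof.** Let $Y=\mathbf X\cap(-\infty,x]$ and $\bar f=\min\{x,f\}$. On $Y$, define $h_0=0$ and

$$h_{N+1}(y)=\min\Big\{0,\ \max_{u\in U(y)}\big[r(y,u)-b+h_N(\bar f(y,u))\big]\Big\}.$$

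By induction, $h_N$ is upper semicontinuous and nondecreasing, and $h_N(y)$ is the maximum of $\min_{0\le n\le N}(S_n-nb)$ over the $N$-stage plans from $y$ that stay in $Y$. In particular, $h_{N+1}\le h_N\le0$.

Suppose that $h_N(x)=-\eta<0$. Every plan in $Y$ is a plan from $x$. So each such plan with at least $N$ stages begins with a block of at most $N$ stages on which $\sum(r_t-b)\le-\eta$. Cutting off such blocks until fewer than $N$ stages remain, we get

$$B_n\le nb-\eta(n/N-1)+N.$$

For large $n$, this contradicts $B_n\ge nb$. Hence $h=\inf_Nh_N$ satisfies $h\le0$ and $h(x)=0$.

If $h(y)>-\infty$, the sets

$$\{u\in U(y):r(y,u)-b+h_N(\bar f(y,u))\ge h(y)\}$$

are nonempty, nested, and closed in the compact set $U(y)$. A common element $u$ satisfies $r(y,u)-b+h(\bar f(y,u))\ge h(y)$. Choosing such controls successively from $x_0=x$, with $x_{t+1}=\bar f(x_t,u_t)$, gives $S_n-nb\ge h(x)-h(x_n)\ge0$. □

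**Proposition 3.1.** For every $x\in\mathbf X$ and $\epsilon>0$, there is $K\ge0$ such that:

(i) every plan from $x$ satisfies $S_n\le n(v_1(x)+\epsilon)+K$ for all $n$;

(ii) some infinite plan from $x$ satisfies $S_n\ge n(v_1(x)-\epsilon)-K$ for all $n$.

Thus $v_1(x)=\lim_Tv_{1,T}(x)$, and $v_1(x)$ is the optimal long-run average reward, whether defined by lower or by upper limits.

**Proof.** (i) Choose $K_0\ge0$ with $B_m\le m(b+\epsilon)+K_0$ for all $m\ge0$. Given an $n$-stage plan from $x$, let $k$ be the last index in $\{1,\dots,n\}$ with $x_k\ge x$, and let $k=0$ if there is none. Then $S_k\le kv_1(x)$. If $k<n$, stage $k$ earns at most one, and all later states lie below $x$. Hence

$$S_n\le kv_1(x)+1+B_{n-k-1}\le n(v_1(x)+\epsilon)+K_0+1.$$

(ii) If $v_1(x)=b$, apply Lemma 3.1. Otherwise, take an $m$-stage plan with $x_m\ge x$ and $S_m\ge m(a-\epsilon)$. By (1), it can be repeated forever, and the resulting plan has $S_n\ge n(a-\epsilon)-m$. □

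**Proposition 3.2.** For every $x\in\mathbf X$,

$$\lim_{T\to\infty}\ \sup_{0\le\delta\le1}|W_{\delta,T}(x)-v_\delta(x)|=0,$$

and $\delta\mapsto v_\delta(x)$ is continuous on $[0,1]$.

**Proof.** Take $\epsilon$ and $K$ as in Proposition 3.1. By Lemma 2.1, both $v_{\delta,T}(x)$ and $v_\delta(x)$ lie within $\epsilon+K/s_T$ of $v_1(x)$. With (5) and (6), this gives

$$\sup_\delta|v_{\delta,T}(x)-v_\delta(x)|\le\max\Big\{\frac1T,\ 2\epsilon+\frac{2K\log T}{T-1}\Big\}.$$

Since $\epsilon$ is arbitrary, the left side tends to zero, and (5) gives the first assertion. For fixed $T$, $v_{\delta,T}(x)$ is a supremum of functions of $\delta$ with a common Lipschitz constant. It is therefore continuous in $\delta$, and so is the uniform limit. □

We now return to inputs. For a per-period output $w$, let

$$J_{\delta,T}(w)=I_\delta^{(T)}(s_Tw),\qquad J_\delta(w)=\inf\{x\in\mathbf X:v_\delta(x)\ge w\}.$$

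For $\delta<1$, we have $J_\delta(w)=I_\delta(w/(1-\delta))$, while $J_1$ is the optimal input for the long-run average criterion. Each $J_\delta$ is nondecreasing, so its right limit $J_\delta(w+)$ equals $J_\delta(w)$ for all but countably many $w$. Since inputs may be infinite, we use the metric $\rho(p,q)=|\arctan p-\arctan q|$ on $[-\infty,+\infty]$.

**Theorem 3.1. Uniform Input Iteration.** Let Assumptions 2.1 and 2.2 hold.

(i) Let $T_k\to\infty$, $w_k\to w\in\mathbb R$, and $\delta_k\to\delta\in[0,1]$, with $0<\delta_k\le1$. Then every cluster point of $J_{\delta_k,T_k}(w_k)$ lies in $[J_\delta(w),J_\delta(w+)]$.

(ii) We have

$$\lim_{T\to\infty}\ \sup_{0<\delta\le1}\int_0^1\rho\big(J_{\delta,T}(w),J_\delta(w)\big)\,dw=0.$$

(iii) Suppose also, as in Ref. 2, that $\mathbf X$ is an interval unbounded above and that $r$ is strictly increasing in $x$. Then $I_\delta^{(T)}(v)\to I_\delta(v)$ for all $v\in\mathbb R$ and $0<\delta<1$. Moreover,

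$$\lim_{T\to\infty}\ \sup_{0<\delta\le1}\rho\big(J_{\delta,T}(w),J_\delta(w)\big)=0$$

whenever $J_1(w+)=J_1(w)$, and hence for all but countably many $w$.

**Proof.** Let $\phi_k$ be nondecreasing functions on $\mathbf X$ that converge pointwise to $v_\delta$. Let $w_k\to w$, and put $p_k=\inf\{x:\phi_k(x)\ge w_k\}$. We claim that

$$J_\delta(w)\le\liminf p_k\le\limsup p_k\le J_\delta(w+). \tag{7}$$

If $v_\delta(x)\ge w'>w$, then $\phi_k(x)\ge w_k$ for large $k$, so $\limsup p_k\le x$. Taking infima over $x$ and $w'$ gives the last inequality.

For the first, let $p<J_\delta(w)$ be real. If no state is at most $p$, then $p_k\ge p$. Otherwise, let $x$ be the largest such state, which exists because $\mathbf X$ is closed. Then $v_\delta(x)<w$, so $\phi_k(x)<w_k$ for large $k$. Monotonicity gives $p_k\ge p$, and (7) follows.

(i) By Proposition 3.2, we may take $\phi_k=W_{\delta_k,T_k}$. By (4), $p_k=J_{\delta_k,T_k}(w_k)$.

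(ii) Proposition 3.2 also allows $\phi_k=v_{\delta_k}$. Therefore, if $T_k\to\infty$ and $\delta_k\to\delta$,

$$\rho\big(J_{\delta_k,T_k}(w),J_{\delta_k}(w)\big)\to0\quad\text{whenever }J_\delta(w+)=J_\delta(w). \tag{8}$$

By dominated convergence, the integrals tend to zero along each such sequence. Compactness of $[0,1]$ gives (ii).

(iii) Let $0\le\delta<1$ and $x<x'$. Using at $x'$ a control that attains the maximum at $x$ in the fixed-point equation for $V_\delta$, we find $v_\delta(x)<v_\delta(x')$. Every real $x'>J_\delta(w)$ exceeds a state $x$ with $v_\delta(x)\ge w$. So $x'$ is a state, and $v_\delta(x')>w$. Hence $J_\delta(w+)=J_\delta(w)$ for all $w$.

The first assertion now follows from (i), since $v/s_T\to(1-\delta)v$. If also $J_1(w+)=J_1(w)$, then (8) applies to every limit $\delta\in[0,1]$, and compactness gives the second assertion. □

**Remark 3.1.** The convergence in Proposition 3.2 need not be uniform in $x$. Take $\mathbf X=[0,1]$, a single control, $f(x)=\min\{1,2x\}$, and $r(x)=x$. Each $v_{1,T}$ is continuous, but $v_1(0)=0$ and $v_1=1$ on $(0,1]$.

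**Remark 3.2.** The interval in (i) cannot be reduced to its left endpoint. If $\mathbf X=[0,\infty)$, $r\equiv1/2$, and $V^{(0)}\equiv-1$, then $J_{\delta,T}(1/2)=+\infty$ for all $T$, while $J_\delta(1/2)=0$.

## 4. Rate of Convergence

In this section, $\mathbf X=[0,1]$. For an *endowment* $c\ge0$, replace the transition function by

$$f_c(x,u)=\min\{1,f(x,u)+c\}.$$

Assumptions 2.1 and 2.2 remain valid, and $c=0$ is the original program. A superscript $c$ refers to the new program. Its plans, called *$c$-plans*, are those with states in $[0,1]$ and $x_{t+1}\le f(x_t,u_t)+c$. All value functions are nondecreasing in $c$.

We measure the error by the area between the computed and the optimal input curves, both truncated at the largest state:

$$D^c_{\delta,T}=\int_{\mathbb R}\big|\min\{1,J^c_{\delta,T}(w)\}-\min\{1,J^c_\delta(w)\}\big|\,dw.$$

The two truncated inputs are the lengths of the nested intervals $\{x:W^c_{\delta,T}(x)<w\}$ and $\{x:v^c_\delta(x)<w\}$. By Fubini's theorem,

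$$D^c_{\delta,T}=\int_0^1|W^c_{\delta,T}(x)-v^c_\delta(x)|\,dx. \tag{9}$$

**Theorem 4.1. Discount-Free Rate.** Let Assumptions 2.1 and 2.2 hold, with $\mathbf X=[0,1]$.

(i) For all $T\ge1$ and $0<\delta\le1$,

$$\int_0^1D^c_{\delta,T}\,dc\le\frac{7+M+3\log T}{T}.$$

The same bound holds for $\int_0^1|W^c_{\delta,T}(x)-v^c_\delta(x)|\,dc$ at every state $x$.

(ii) For almost every $c\ge0$, as $T\to\infty$,

$$\sup_{0<\delta\le1}D^c_{\delta,T}=O\Big(\frac{\log^2T}T\Big),\qquad D^c_{1,T}=O\Big(\frac{\log T}T\Big).$$

Here the constants may depend on $c$, $M$, and the program.

(iii) The order in (i) is best possible. There is a program, with $M=0$, such that for all $T$,

$$\sup_{0<\delta<1}\int_0^1D^c_{\delta,T}\,dc\ge\frac{\log T}{6T}.$$

The proof uses two inequalities that exchange horizon for endowment. In both, the initial state $x$ is fixed and omitted from the notation.

The first adapts the removal of cycles from walks in a finite graph (see, e.g., Ref. 11). Closing near-returns into periodic orbits is also familiar in ergodic optimization (Ref. 12). A fixed mesh $h$ would lead to a bound of order $h+1/(hT)$. We do better by coarsening the mesh as the walk gets shorter.

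**Lemma 4.1.** For $c\ge0$, $T\ge1$, and $0<\delta\le1$,

$$v^c_{\delta,T}\le\frac1T\Big[1+\sum_{i=1}^{T-1}v_\delta^{c+2/i}\Big]. \tag{10}$$

**Proof.** By continuity in $\delta$ (Proposition 3.2), we may assume $\delta<1$. Fix a $T$-stage $c$-plan from $x$. Call each of its triples $(x_t,u_t,x_{t+1})$ an *arc*, with tail $x_t$, head $x_{t+1}$, and reward $r_t$. For any sequence of arcs, let $R$ be the sum of their rewards, weighted by $1,\delta,\delta^2,\dots$ in the order listed.

The *cells of level* $k$ are the $2^k$ dyadic intervals of length $2^{-k}$ that partition $[0,1]$; they are open on the right, except for the last. For $j\ge1$, put $k(j)=\lfloor\log_2j\rfloor$, so that

$$2^{k(j)}\le j,\qquad 2^{-k(j)}<2/j.$$

A *string of order* $j$ is a sequence $e_0,\dots,e_j$ of arcs in which $e_0$ is the first arc of the plan and, for $1\le i\le j$, the head of $e_{i-1}$ and the tail of $e_i$ lie in one cell of level $k(j)$. We show by induction that every string of order $j$ satisfies

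$$R\le\delta^j+\sum_{i=1}^j\delta^{j-i}v_\delta^{c+2/i}. \tag{11}$$

For $j=0$, this says $r_0\le1$. Let $j\ge1$. There are $j+1$ heads and at most $j$ cells of level $k(j)$. So the heads of two arcs $e_p,e_q$, with $p<q$, share a cell. Put $\ell=q-p$, and split the string into

$$P=(e_0,\dots,e_p),\qquad C=(e_{p+1},\dots,e_q),\qquad Q=(e_{q+1},\dots,e_j),$$

where $Q$ may be empty.

In the infinite sequence $PCC\cdots$, each tail exceeds the preceding head by at most $2/j$. Its tails and controls thus form a $(c+2/j)$-plan from $x$, and

$$(1-\delta^\ell)R(PCC\cdots)\le s_\ell\,v_\delta^{c+2/j}\le\sum_{i=j-\ell+1}^j\delta^{j-i}v_\delta^{c+2/i}.$$

Since dyadic cells are nested, $PQ$ is a string of order $j-\ell$. Direct summation gives

$$R(PCQ)=(1-\delta^\ell)R(PCC\cdots)+\delta^\ell R(PQ).$$

Applying the induction hypothesis to $PQ$ proves (11).

The plan itself is a string of order $T-1$. Divide (11), with $j=T-1$, by $s_T$. The right side becomes a weighted mean of the nonincreasing sequence

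$$1,\ v_\delta^{c+2},\ v_\delta^{c+2/2},\ \dots,\ v_\delta^{c+2/(T-1)},$$

with nondecreasing weights. By Chebyshev's sum inequality, it is at most the arithmetic mean. This proves (10). □

The reverse inequality depends on the time needed to build up the state. For $c\ge0$, let $z(c)$ be the supremum of the states on $c$-plans from $x$. For $c<0$, set $z(c)=x$ and $v^c_\delta=0$. Then $z(c)$ and $v_\delta^c$ are nondecreasing functions of $c\in\mathbb R$, with values in $[0,1]$. Put

$$\tau=\tau_T(c)=2+\sum_{i=1}^{T-1}\big[z(c)-z(c-1/i)\big].$$

**Lemma 4.2.** For $c\ge0$, $T\ge1$, and $0<\delta\le1$,

$$v_\delta^{c-1/T}\le v^c_{\delta,T}+\tau/T. \tag{12}$$

Moreover, some infinite $c$-plan from $x$ satisfies

$$S_n\ge n\,v_1^{c-1/T}-\tau,\qquad\text{for all }n. \tag{13}$$

**Proof.** Both assertions are trivial if $c<1/T$, so let $c\ge1/T$. Put $z_0=x$ and $z_i=z(c-1/i)$ for $1\le i\le T$. Then $z_0\le z_1\le\dots\le z_T$.

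(a) *Some $c$-plan from $x$ reaches $z_T$ in $m\le\tau$ stages.* The function $F(y)=\max_{u\in U(y)}f(y,u)$ is nondecreasing. For $c'\ge0$,

$$F(y)+c'>y\qquad\text{whenever }x\le y<z(c'), \tag{14}$$

since otherwise, by induction, no $c'$-plan from $x$ could exceed $y$.

Define $y_0=x$ and $y_{t+1}=\min\{z_T,F(y_t)+c\}$. These are the states of a $c$-plan. Let

$$\Phi(y)=\sum_{i=0}^{T-1}(y-z_i)_+ .$$

Then $\Phi(x)=0$ and $\Phi(z_T)\le\tau-1$.

Suppose that $z_{j-1}\le y_t<z_j$, with $1\le j\le T$. Then $z_j>x$, so $c-1/j\ge0$, and (14) gives $F(y_t)+c>y_t+1/j$. The slope of $\Phi$ to the right of $y_t$ is at least $j$. So either $y_{t+1}=z_T$ or $\Phi(y_{t+1})\ge\Phi(y_t)+1$. The first $m$ with $y_m=z_T$ therefore satisfies $m\le\tau$.

(b) *Proof of* (12). By continuity, we may assume $\delta<1$. For $0\le y\le z_T$, let $q(y)$ be the supremum of $(1-\delta)\sum\delta^tr_t$ over the $c$-plans from $y$ that stay in $[0,z_T]$. Every $(c-1/T)$-plan from $x$ is of this kind, so $v_\delta^{c-1/T}\le q(x)$.

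By (a), $q(x)\ge\delta^mq(z_T)$, and hence $q(z_T)\le q(x)+\tau(1-\delta)$. Splitting a plan at stage $T$ gives

$$q(x)\le(1-\delta^T)v^c_{\delta,T}+\delta^Tq(z_T).$$

Together, these inequalities yield

$$q(x)\le v^c_{\delta,T}+\tau\delta^T/s_T\le v^c_{\delta,T}+\tau/T.$$

(c) *Proof of* (13). Form the numbers $B_n$ and $b$ of Section 3 at the state $z_T$, for the program with endowment $c$. Since $(c-1/T)$-plans from $x$ never exceed $z_T$, we have $B_n\ge n\,v_{1,n}^{c-1/T}$. Thus $b\ge v_1^{c-1/T}$. Follow the plan of (a) for $m$ stages, and then the plan from $z_T$ given by Lemma 3.1. This gives $S_n\ge(n-m)b\ge nb-\tau$. □

**Proof of Theorem 4.1.** (i) Fix $x$. By (5), (10), and (12),

$$|W^c_{\delta,T}-v^c_\delta|\le\frac{M+1+\tau_T(c)}T+\frac1T\sum_{i=1}^{T-1}\big(v_\delta^{c+2/i}-v_\delta^c\big)+\big(v_\delta^c-v_\delta^{c-1/T}\big).$$

Every nondecreasing $\phi:\mathbb R\to[0,1]$ satisfies

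$$\int_{\mathbb R}[\phi(c+h)-\phi(c)]\,dc\le h,\qquad h>0.$$

Apply this to $z(c)$ and $v^c_\delta$, and write $H=\sum_{i=1}^{T-1}1/i\le1+\log T$. We obtain

$$\int_0^1|W^c_{\delta,T}-v^c_\delta|\,dc\le\frac{M+1+(2+H)+2H+1}T\le\frac{7+M+3\log T}T.$$

Both functions are monotone in $x$ and in $c$, hence jointly Lebesgue measurable. Integration over $x$ and (9) complete the proof of (i).

(ii) Fix $x$ and $c$, and let

$$E_n=1+\sum_{i=1}^{n-1}\big(v_1^{c+2/i}-v_1^c\big).$$

By (10) with $\delta=1$, every $c$-plan from $x$ has $S_n\le nv_1^c+E_n$. The $E_n$ are the partial sums of a nonnegative, nonincreasing sequence, so $E_n\le E_T+nE_T/T$ for all $n$. By Lemma 2.1 and (13), both $v^c_{\delta,T}$ and $v^c_\delta$ lie in

$$\big[\,v_1^{c-1/T}-\tau_T/s_T,\ \ v_1^c+2E_T/s_T\,\big].$$

Therefore,

$$|v^c_{\delta,T}-v^c_\delta|\le v_1^c-v_1^{c-1/T}+(2E_T+\tau_T)/s_T. \tag{15}$$

Let $G(c)$ and $Z(c)$ be the integrals of $v_1^c$ and $z(c)$ over $x\in[0,1]$; both integrands are monotone in $x$. The functions $G,Z$ are bounded and nondecreasing, so they are differentiable at almost every $c$. For such a $c$, there is $L<\infty$ with

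$$|G(c+h)-G(c)|+|Z(c+h)-Z(c)|\le L|h|,\qquad\text{for all }h\in\mathbb R.$$

Consequently $\int_0^1(2E_T+\tau_T)\,dx\le4+5LH$. From (5), (9), and (15),

$$D^c_{\delta,T}\le\frac{M+L}T+\frac{4+5LH}{s_T}.$$

For $\delta=1$, we have $s_T=T$, which gives the second estimate. The same inequality gives the first estimate when $s_T\ge(T-1)/\log T$. In the other case of (6), $D^c_{\delta,T}\le(M+1)/T$ by (5).

(iii) Take a single control, $f(x)=x$, $r(x)=x$, and $V^{(0)}=0$. For $c>0$, the state reaches one in finite time, so $v_1^c=1$ and

$$v_1^c(x)-W^c_{1,T}(x)=\frac1T\sum_{t<T}(1-x-tc)_+ .$$

For $t\ge1$, the integral of $(1-x-tc)_+$ over the unit square is $1/(6t)$. Hence

$$\int_0^1D^c_{1,T}\,dc\ge\frac{H}{6T}\ge\frac{\log T}{6T}.$$

By Proposition 3.2 and dominated convergence, $\int_0^1D^c_{\delta,T}\,dc$ is continuous in $\delta$. Letting $\delta\uparrow1$ ends the proof. □

**Remark 4.1.** For fixed $M$, part (i) gives average error $\epsilon$ after $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, whatever the program and the discount factor. For a fixed $\delta<1$, the geometric bound from contraction is eventually better. We do not know whether $\log^2T$ in (ii) can be replaced by $\log T$.

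## 5. Examples

In all three examples, $V^{(0)}=0$.

**Example 5.1. Consumption Plan.** Consider the consumption problem of Ref. 2, Section 4, with growth factor one and storage capacity one:

$$\mathbf X=\mathbf U=[0,1],\quad U(x)=[0,x],\quad f(x,u)=(x-u)_+,\quad r(x,u)=u^\alpha,\quad0<\alpha<1.$$

The reward is not strictly increasing in $x$, but Theorem 3.1(i), (ii) and Theorem 4.1 apply.

For $0<c\le1$, the planner can consume $c$ at every stage after the first, and cannot consume more than $1+Tc$ in $T$ stages. By concavity,

$$(1-1/T)c^\alpha\le v^c_{1,T}(x)\le(c+1/T)^\alpha .$$

Thus $v_1^c=c^\alpha$ and $D^c_{1,T}=O(1/T)$. For $c=0$, equal division is optimal, so

$$v^0_{1,T}(x)=(x/T)^\alpha,\qquad D^0_{1,T}=T^{-\alpha}/(1+\alpha).$$

Zero endowment therefore belongs to the exceptional set in Theorem 4.1(ii).

**Example 5.2. Slow Convergence.** At a prescribed endowment, convergence can be arbitrarily slow. Given $\eta_T\to0$, choose

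$$1=y_0>y_1=\tfrac12>y_2>\cdots\to0,$$

with $y_T\ge2\eta_T$ for large $T$. On $[0,1]$, take a single control and $r(x)=x$. Let $f$ be the increasing, piecewise linear function with $f(0)=0$ and $f(y_t)=y_{t+1}$.

Every orbit tends to zero, so $v_1=0$. For $x\ge1/2$, we have $v_{1,T}(x)\ge y_T$. Hence $D^0_{1,T}\ge\eta_T$ for large $T$. By continuity, the same bound holds for $\sup_{\delta<1}D^0_{\delta,T}$.

**Example 5.3. Monotonicity and Dimension.** Proposition 3.2 needs both monotone data and a one-dimensional state.

Take a single control, the reward $x$, and the tent map $g(x)=\min\{2x,2-2x\}$ on $[0,1]$. Every sequence of visits to $[0,1/2]$ and $[1/2,1]$ is realized by some orbit. During a long stay in either half, the orbit is close to the fixed point of that half, $0$ or $2/3$, except near the end of the stay. Alternating stays of rapidly growing length therefore give a point $x$ at which $v_{1,T}(x)$ has both cluster points $0$ and $2/3$. Since $v_{\delta,T}(x)$ is continuous in $\delta$, it cannot converge uniformly even for $0<\delta<1$.

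The same behavior occurs with continuous monotone data on $[0,1]^2$. Take the reward $x$ and the transition

$$(x,y)\mapsto\big(\min\{1,2x,2y\},\ \max\{0,2x-1,2y-1\}\big).$$

This map is nondecreasing in both variables and sends $(x,1-x)$ to $(g(x),1-g(x))$.
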